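# Optimal rates for generalized linear regression with mixed synchronous and asynchronous longitudinal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel weighting estimates the coefficients of a generalized linear model with asynchronous longitudinal covariates at rate $n^{-2/5}$. We show that this rate is optimal with one visit of each kind per subject, and that a second covariate visit improves it to $(\log n/n)^{1/2}$ for every link. We then determine the exact minimax rates for mixed synchronous and asynchronous covariates with mean squared increments of order $|t-u|^s$, $0<s<2$. With at least two visits of each kind, the parametric rate is attainable if and only if the link is the identity or the logarithm, up to affine transformations. For every other link, including logit and probit, the rate for each coefficient is $n^{-s/(2s+1)}$ if $s<1$, $(n\log n)^{-1/3}$ if $s=1$, and $n^{-s/(s+2)}$ if $s>1$. For smooth covariates we also give confidence intervals and, under a fourth moment condition, a root-$n$ estimator for every link.

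## 1 Introduction

In a generalized linear model with fully observed covariates, the link affects the variance of the estimated coefficients but not their rate of convergence. Is this still true when some covariates are recorded with the response and others at different visits? Are the slow rates known for such data unavoidable? Can one more visit per subject gain more than a constant factor?

These questions arise when a study combines two sources of measurements. Symptoms and a binary outcome may be recorded in a clinic, while imaging follows its own schedule. The full covariate vector is then never observed at a single time.

Cao et al. (2015) introduced kernel-weighted estimating equations for generalized linear models with asynchronous covariates. Their rate approaches $n^{-2/5}$ under twice differentiable moment functions. Cao et al. (2016) studied one-sided weighting. For linear models, Chang et al. (2023) obtained the parametric rate by functional principal component calibration. Sun et al. (2023) introduced the mixed design, and Liu et al. (2023) treated it with varying coefficients. In the linear model, Sun et al. obtained rate $n^{-2/5}$ for the asynchronous coefficient, and $n^{-1/2}$ for the synchronous one when the two covariates are uncorrelated. They conjectured a slower rate under correlation. We know of no minimax theory for nonlinear links in this setting.

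In this paper, we allow arbitrary dependence between the covariates and find that the rate is governed by the link. Let $s$ be the exponent of the mean squared increments of the covariates. With at least two visits of each kind, the minimax risk for every coefficient has the following order.

| Smoothness | Identity or log link | Every other link |
|---|---|---|
| $0<s<1$ | $n^{-1/2}$ | $n^{-s/(2s+1)}$ |
| $s=1$ (diffusion-like) | $n^{-1/2}$ | $(n\log n)^{-1/3}$ |
| $1<s<2$ | $n^{-1/2}$ | $n^{-s/(s+2)}$ |
| $s=2$ (differentiable) | $n^{-1/2}$ | between $n^{-1/2}$ and $(\log n/n)^{1/2}$ |

The last column is the main contribution. It has an unexpected consequence for logistic regression: when $s<2$, recording a covariate with the response gives a polynomially slower rate than recording it with the other covariate.

Our telescoping sums are in the spirit of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The special role of the identity and log links parallels the omitted covariate result of Gail et al. (1984). For those links we combine two-sample instrumental variables (Angrist and Krueger, 1992), multiplicative residuals (Mullahy, 1997) and density weighting (Powell et al., 1989). Chamberlain (2010) classified links by root-$n$ estimability in a different problem, binary panels with fixed effects, where the logit is the favorable case.

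Section 2 treats estimation and inference for an arbitrary link. Section 3 gives two root-$n$ estimators, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Estimation and inference with an arbitrary link

### 2.1 The model

Let $X(t)\in\mathbb R^p$ and $Z(t)\in\mathbb R^q$, $p,q\ge1$, be measurable processes on $[0,1]$. Put $W(t,u)=\{1,X(t)^T,Z(u)^T\}^T$, $W(t)=W(t,t)$ and $\theta=(\alpha,\beta^T,\gamma^T)^T$. For each of $n$ independent, identically distributed subjects we observe
$$\{T_m,X(T_m),Y_m\}_{m\le M}\quad\text{and}\quad\{S_l,Z(S_l)\}_{l\le L},$$
with $M$ and $L$ fixed. Let $\mathcal F$ be generated by the process $W$ and all visit times. The model is
$$E(Y_m\mid\mathcal F)=g\{W(T_m)^T\theta_0\},\tag{1}$$
where the known inverse link $g$ is infinitely differentiable on $\mathbb R$ and $g'>0$. For $R>1$ and $0<s\le2$, we use the following conditions.

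**(C1)** The visit times are mutually independent and independent of $W$. Each $T_m$ has density $\lambda$ and each $S_l$ has density $\mu$. These densities are unknown, $R$-Lipschitz, and take values in $[1/R,R]$.

**(C2)** $|\theta_0|\le R$, $\sup_t|W(t)|\le R$ and $E(|Y_m|^3\mid\mathcal F)\le R$. The eigenvalues of $\int E\{W(t)^{\otimes2}\}dt$ are at least $1/R$.

**(C3)** $E|W(t)-W(u)|^2\le R|t-u|^s$ for all $t,u$.

Let $\mathcal P_s(R)$ be the class of laws satisfying (1) and (C1)–(C3). Condition (C3) holds with $s=2$ if $E\{W(t)W(u)^T\}$ is twice continuously differentiable, which is the kind of assumption used for kernel weighting. It holds with $s=1$ for bounded Lipschitz transforms of Ornstein–Uhlenbeck processes.

Constants $c,C>0$ depend only on $g,s,R,p,q,M,L$, and all bounds are for sufficiently large $n$. Every estimator below minimizes the norm of an estimating function $\hat U(\theta)$ over $\Theta=\{|\theta|\le R\}$.

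### 2.2 A telescoping approach

Let $I_j(t)$ be the dyadic interval of length $2^{-j}$ containing $t$, and write $\mu(I)=\int_I\mu$. For an integer $J$, put
$$h=2^{-J},\qquad K_j(t,u)=\frac{1\{u\in I_j(t)\}}{\mu\{I_j(t)\}},\qquad \bar K=\frac1J\sum_{j=1}^JK_j .$$
Take a response visit $(T,Y)$ and two covariate visits $S,S'$ of one subject. With $f(u)=W(T,u)[Y-g\{W(T,u)^T\theta\}]$, define
$$\begin{aligned}
\psi^{(1)}&=K_J(T,S)f(S),\\
\psi^{(2)}&=\bar K(T,S')\big[f(S')+K_J(T,S)\{f(S)-f(S')\}\big],\\
\psi^{(3)}&=f(S)+\sum_{j=1}^JK_j(T,S)K_{j-1}(T,S')\{f(S)-f(S')\}.
\end{aligned}$$
The first is a version of ordinary kernel weighting. All three have the same expectation. In the last two, the largest weights multiply differences of $f$ at nearby times, which reduces the variance.

Let $\Psi_i(\theta)$ be the average of the chosen function over all choices of visits of subject $i$. Let $\hat\Psi_i$ be the same average with $\mu(I)$ replaced by
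$$\hat\mu_i(I)=n^{-1}[1+\#\{i'\ne i:S_{i'1}\in I\}],$$
and take $\hat U=n^{-1}\sum_i\hat\Psi_i$. Define
$$r_n(s)=\begin{cases}n^{-s/(2s+1)},&0<s<1,\\ (n\log n)^{-1/3},&s=1,\\ n^{-s/(s+2)},&1<s\le2.\end{cases}$$

**Theorem 1.** *(a) Let $M\ge1$, $L\ge2$ and $h^s\asymp r_n(s)$. Use $\psi^{(1)}$, $\psi^{(2)}$ or $\psi^{(3)}$ according as $s<1$, $s=1$ or $s>1$. Then*
$$\sup_{\mathcal P_s(R)}E|\hat\theta-\theta_0|\le\begin{cases}Cr_n(s),&s<2,\\ C(\log n/n)^{1/2},&s=2.\end{cases}$$
*(b) For $M,L\ge1$ and $0<s\le2$, the choice $\psi^{(1)}$ with $h\asymp n^{-1/(2s+1)}$ has risk at most $Cn^{-s/(2s+1)}$.*

### 2.3 Inference for smooth covariates

When $s=2$, the map $t\mapsto Z(t)$ is Lipschitz into a Hilbert space. It therefore has a mean square derivative $\dot Z(t)$ for almost every $t$. Let $\dot W_Z(t)=\{0,0_p^T,\dot Z(t)^T\}^T$ and $g'_t=g'\{W(t)^T\theta_0\}$.

**Theorem 2.** *Fix a law in $\mathcal P_2(R)$ with $|\theta_0|<R$. Suppose $\operatorname{Var}(Y_m\mid\mathcal F)=\sigma^2(T_m)$ for a process $\sigma^2$ determined by $W$. The estimator of Theorem 1(a) satisfies*
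$$(n/J)^{1/2}(\hat\theta-\theta_0)\overset d\to N(0,A^{-1}\Sigma A^{-1}),$$
*where $A=\int E\{g'_tW(t)^{\otimes2}\}\lambda(t)dt$ and*
$$\Sigma=\frac{7}{24ML(L-1)}\int E\Big[\sigma^2(t)\dot W_Z(t)^{\otimes2}+\{g'_t\gamma_0^T\dot Z(t)\}^2W(t)^{\otimes2}\Big]\frac{\lambda(t)}{\mu(t)^2}dt.$$
*Moreover, $-\partial_\theta\hat U(\hat\theta)\to A$ and $(nJ)^{-1}\sum_i\hat\Psi_i(\hat\theta)^{\otimes2}\to\Sigma$ in probability.*

The usual sandwich intervals are thus valid for every contrast with positive limiting variance. Their length has order $(\log n/n)^{1/2}$.

## 3 Estimation at the parametric rate

Both approaches in this section use additional visits as instruments. They involve a fixed level $j_0$, which must exceed a constant depending only on $g,s,R,p,q$.

### 3.1 A separation approach

Call $g$ *separable* if $(\log g')''\equiv0$. Equivalently, $g(v)=c_0+c_1v$ or $g(v)=c_0+c_1e^{c_2v}$. In this case
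$$b(v)=\{g(\eta+v)-g(\eta)\}/g'(\eta)$$
does not depend on $\eta$. The scaled residual then splits into a part seen at response visits and a part seen at covariate visits.

With $\eta_i=\alpha+X_i(T_{i2})^T\beta$, put
$$a_i=\frac{Y_{i2}-g(\eta_i)}{g'(\eta_i)},\qquad b_i=b\{Z_i(S_{i2})^T\gamma\},\qquad Q_i(t)=4^{j_0}1\{T_{i1},S_{i1}\in I_{j_0}(t)\}W_i(T_{i1},S_{i1}).$$
For $h\asymp n^{-1/2}$, take
$$\hat U(\theta)=\frac1{n(n-1)h}\sum_{i\ne i'}\Big[1\{S_{i'2}\in I_J(T_{i2})\}Q_i(T_{i2})a_i-1\{T_{i'2}\in I_J(S_{i2})\}Q_i(S_{i2})b_i\Big].\tag{2}$$

**Theorem 3.** *Let $M,L\ge2$ and $0<s\le2$.*

*(a) If $g$ is separable, then $\sup_{\mathcal P_s(R)}E|\hat\theta-\theta_0|\le Cn^{-1/2}$.*

*(b) If $X$ is recorded at the times $S_l$ instead of $T_m$, the same bound holds for every $g$. Here we use (2) with $a_i=Y_{i2}$, $b_i=g\{W_i(S_{i2})^T\theta\}$ and $Q_i(t)=2^{j_0}1\{S_{i1}\in I_{j_0}(t)\}W_i(S_{i1})$.*

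### 3.2 A double differencing approach

In the mixed design, a stronger condition gives the parametric rate for every link.

**(C4)** $E|W(t)-W(u)|^4\le R^2|t-u|^{2s}$ for all $t,u$, and $3/2<s\le2$.

Write $T,T',S,S'$ for $T_1,T_2,S_1,S_2$. Define $K_j^\lambda$ as $K_j$ with $\lambda$ in place of $\mu$. Let
$$Q(t)=2^{j_0}1\{S_3\in I_{j_0}(t)\}W(t,S_3),\qquad F(t,u)=Q(t)g\{W(t,u)^T\theta\},$$
$$\nabla F(t)=F(t,S)-F(t,S'),\qquad B_j(t,u)=K^\lambda_{j-1}(t,u)\left[\frac{\lambda\{I_j(u)\}}{\mu\{I_j(u)\}}-\frac{\lambda\{I_{j-1}(u)\}}{\mu\{I_{j-1}(u)\}}\right],$$
$$D_j=K_{j-1}(T,S')\Big[K_j(T,S)K^\lambda_{j-1}(T,T')\{\nabla F(T)-\nabla F(T')\}+B_j(T,S)\nabla F(T)\Big].$$
Take $h\asymp n^{-1/3}$, and let $\hat U$ be the sample average of
$$\psi^{(4)}=Q(T)Y_1-K_{j_0}(T,S)F(T,S)-\sum_{j=j_0+1}^JD_j,$$
with $\mu$ replaced by $\hat\mu_i$ and $\lambda$ by the analogous $\hat\lambda_i$.

**Theorem 4.** *Let $M\ge2$ and $L\ge3$. For every $g$, $E|\hat\theta-\theta_0|\le Cn^{-1/2}$ uniformly over the laws in $\mathcal P_s(R)$ satisfying (C4).*

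## 4 Lower bounds and classification of links

For the $k$th coefficient, define the minimax risk
$$\mathcal R_{n,k}=\inf_{\tilde\theta_k}\sup_{\mathcal P_s(R)}E|\tilde\theta_k-\theta_{0k}|,$$
where the infimum is over all estimators.

**Theorem 5.** *There is $R_0=R_0(g,s,p,q)$ such that the following hold for $R\ge R_0$ and every $k$.*

*(a) For every $g$ and $0<s\le2$, $\mathcal R_{n,k}\ge cn^{-1/2}$.*

*(b) If $g$ is not separable and $0<s<2$, then $\mathcal R_{n,k}\ge c\,r_n(s)$ for all fixed $M,L$.*

*(c) If $g$ is not separable, $0<s\le2$ and $M=L=1$, then $\mathcal R_{n,k}\ge cn^{-s/(2s+1)}$.*

*The bounds hold even when the visit times are known to be uniform and the responses are conditionally independent and two-valued. If $0<g<1$, the two values can be $0$ and $1$.*

Combining Theorems 1, 3 and 5 gives the classification.

**Corollary 1.** *Let $M,L\ge2$, $0<s<2$ and $R\ge R_0$. For every coefficient, $\mathcal R_{n,k}\asymp n^{-1/2}$ if $g$ is separable, and $\mathcal R_{n,k}\asymp r_n(s)$ otherwise.*

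The slower rate applies to the synchronous coefficient $\beta$ as well as to $\gamma$. By Theorem 3(b), its cause is that $X$ and $Z$ are never seen together. Theorems 1(b) and 5(c) also show that $n^{-2/5}$ is the exact rate for a nonseparable link when $s=2$ and $M=L=1$.

## 5 Concluding remarks

We have determined the minimax rate for every smooth increasing link when $0<s<2$ and subjects have at least two visits of each kind. At $s=2$, a factor $(\log n)^{1/2}$ separates our bounds for nonseparable links. Theorem 4 removes it under (C4) with three covariate visits. We do not know whether it can be removed under (C3) alone, or whether the exponent $3/2$ in (C4) is sharp.

The results assume noninformative visits, covariates measured without error, and a mean model conditional on the whole covariate path. The tuning in Theorem 1 uses $s$. We have not studied adaptation or finite sample performance.

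## Appendix A Proofs of main results

For a function of $\theta$, let $\|\cdot\|_k$ be the supremum over $\Theta$ of its partial derivatives of order at most $k$. Write $\|\cdot\|=\|\cdot\|_{p+q+2}$.

### A.1 Two lemmas

**Lemma 1.** *(a) Suppose $U_0(\theta_0)=0$ and*
$$(\theta_0-\theta)^TU_0(\theta)\ge c|\theta-\theta_0|^2\quad\text{on }\Theta.\tag{3}$$
*Then $|\hat\theta-\theta_0|\le2\|\hat U-U_0\|_0/c$.*

*(b) A smooth random function $U$ with $E\|U\|^2<\infty$ satisfies*
$$E\|U-EU\|_1^2\le C\max_{|a|\le p+q+2}\sup_\theta E|\partial^a(U-EU)(\theta)|^2.$$

*Proof.* For (a), use $c|\hat\theta-\theta_0|\le|U_0(\hat\theta)|$ and $|\hat U(\hat\theta)|\le|\hat U(\theta_0)|$. For (b), apply the Sobolev embedding $H^{p+q+2}(\Theta)\subset C^1(\Theta)$ and take expectations. ∎

**Lemma 2.** *Let $2^j\le n$. Let $\Pi$ be a product of at most four ratios $\hat\mu_i(I)/\mu(I)$, $\hat\lambda_i(I)/\lambda(I)$ or their reciprocals. The intervals may depend on subject $i$ and have length at least $2^{-j}$. Then $E\{(\Pi-1)^2\mid\text{subject }i\}\le C2^j/n$.*

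*Proof.* Each ratio is $(N+1)/(n\pi)$ or its reciprocal, where $N\sim\operatorname{Bin}(n-1,\pi)$ and $n\pi\ge1/R$. For fixed $k$,
$$E|N+1-n\pi|^k\le C(n\pi)^{k/2},\qquad E(N+1)^{-k}\le k!\,E\{(N+1)\cdots(N+k)\}^{-1}\le k!(n\pi)^{-k}.$$
The claim follows from Hölder's inequality. ∎

### A.2 Proof of Theorem 1

Let
$$U_0(\theta)=\int E\big(W(t)[g\{W(t)^T\theta_0\}-g\{W(t)^T\theta\}]\big)\lambda(t)dt.$$
It satisfies (3) by (C1), (C2) and $g'>0$.

*Bias.* Put $A_j=E\{K_j(T,S)f(S)\}$. Replace $Y$ by its conditional mean and use $\int K_j(t,u)\mu(u)du=1$. This gives
$$E[K_j(T,S)K_k(T,S')\{f(S)-f(S')\}]=A_j-A_k.$$
Hence all three functions have mean $A_J$.

Let $\Gamma(t,u)=E[\Phi\{W(t),Z(u)\}-\Phi\{W(t),Z(t)\}]$, where the smooth function $\Phi\{W(t),Z(u)\}$ is $f(u)$ with $T=t$ and $Y$ replaced by its conditional mean. Then
$$A_J-U_0=\sum_{|I|=h}\frac1{\mu(I)}\iint_{I^2}\Gamma(t,u)\lambda(t)\mu(u)\,dt\,du.$$
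We have $\|\Gamma(t,u)\|_1\le C|t-u|^{s/2}$. The sum $\Gamma(t,u)+\Gamma(u,t)$ is the expectation of a mixed second difference of $\Phi$, so its norm is at most $CE|W(t)-W(u)|^2$. Symmetrizing the integral and using $|\lambda(t)\mu(u)-\lambda(u)\mu(t)|\le Ch$ gives
$$\|A_J-U_0\|_1\le C(h^s+h^{1+s/2})\le Ch^s.\tag{4}$$

*Variance.* We use
$$\|f(u)\|\le C(1+|Y|),\qquad\|f(u)-f(u')\|\le C(1+|Y|)|Z(u)-Z(u')|.$$
First, $E\|\psi^{(1)}\|^2\le C/h$. Next, $\bar K(t,u)\le CJ^{-1}(|t-u|\vee h)^{-1}$, so for $s=1$,
$$E\|\psi^{(2)}\|^2\le\frac C{J^2}\int_0^1\frac{1+(x+h)/h}{(x\vee h)^2}dx\le\frac C{Jh}.$$
Finally, let $\varrho$ be the diameter of $\{T,S,S'\}$. Its density at $x$ is at most $Cx$, and $\sum_jK_j(T,S)K_{j-1}(T,S')\le C(\varrho\vee h)^{-2}$. Therefore
$$E\|\psi^{(3)}\|^2\le C+C\int_0^1\frac{x^{s+1}}{(x\vee h)^4}dx\le\begin{cases}Ch^{s-2},&s<2,\\ CJ,&s=2.\end{cases}\tag{5}$$

*Estimated weights.* For $k\le j$,
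$$E\|K_j(T,S)K_k(T,S')\{f(S)-f(S')\}\|\le C2^{-ks/2}.$$
By Lemma 2, estimating the weights changes this term by at most $C(2^j/n)^{1/2}2^{-ks/2}$ in expected norm. It changes a term $K_jf$ by at most $C(2^j/n)^{1/2}$. Summing over terms bounds $E\|\hat\Psi_i-\Psi_i\|$ by
$$C(nh)^{-1/2},\qquad CJ^{-1}(nh)^{-1/2},\qquad Cn^{-1/2}\tag{6}$$
for $\psi^{(1)},\psi^{(2)},\psi^{(3)}$ respectively. The last bound uses $s>1$.

Lemma 1 now bounds both $E\|\hat U-U_0\|_1$ and the risk by $C\{h^s+(v/n)^{1/2}\}$. Here $v$ is $h^{-1}$, $(Jh)^{-1}$, $h^{s-2}$ or $J$ in the four cases above. Substituting $h$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Work at $\theta_0$. Write $I_j=I_j(T)$ and $I_j'=I_{j-1}\setminus I_j$. Averaging $\psi^{(3)}$ over the two orders of $S,S'$ gives $\{f(S)+f(S')\}/2+\Omega$, where
$$\Omega=\frac12\sum_{j=1}^J\frac{1\{S\in I_j,S'\in I_j'\}-1\{S'\in I_j,S\in I_j'\}}{\mu(I_j)\mu(I_{j-1})}\{f(S)-f(S')\}.$$
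The events in this sum are disjoint.

Fix $T=t$, a point where $Z$ is mean square differentiable. Uniformly for $u,u'\in I_{j-1}(t)$, we have $Z(u)-Z(u')=(u-u')\dot Z(t)+o(2^{-j})$ in $L^2$. The conditional second moment of $f(u)-f(u')$ is therefore $(u-u')^2\Sigma(t)+o(4^{-j})$, where $\Sigma(t)$ is the expectation inside the definition of $\Sigma$. Also,
$$\int_{I_j}\int_{I_j'}(u-u')^2du'du=\tfrac76\,2^{-4j}.$$
By dominated convergence, the contribution of level $j$ to $E\Omega^{\otimes2}$ tends to $\frac7{48}\int\Sigma(t)\lambda(t)\mu(t)^{-2}dt$.

Consider two different triples of visits, with diameters $\varrho,\varrho'$. Given the times, their cross moment is at most $C/(\varrho\varrho')$. Each triple has a time outside the other. Integrating over that time replaces its reciprocal diameter by at most $C\{1+\log(1/x)\}$, where $x$ is the distance between its other two times. This is square integrable, so the cross moment is $O(1)$. Second moments involving $f(S)+f(S')$ are also $O(1)$. There are $ML(L-1)/2$ triples, whence $E\Psi_i^{\otimes2}/J\to\Sigma$.

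The weights are at most $Ch^{-2}$. The calculation in (5) thus gives $E|\Psi_i|^3\le Ch^{-2}J$. Since $h\asymp n^{-1/4}$,
$$nE|\Psi_i|^3/(nJ)^{3/2}\le CJ^{-1/2}\to0.$$
This Lyapunov condition gives the central limit theorem for $(nJ)^{-1/2}\sum_i(\Psi_i-E\Psi_i)$ and the weak law $(nJ)^{-1}\sum_i\Psi_i^{\otimes2}\to\Sigma$. By (4) and (6), $(n/J)^{1/2}\hat U(\theta_0)\to N(0,\Sigma)$.

Section A.2 gives $\hat\theta\to\theta_0$ and $\|\hat U-U_0\|_1\to0$ in probability. With probability tending to one, $\hat\theta$ is an interior minimizer of $|\hat U|^2$ with nonsingular Jacobian, so $\hat U(\hat\theta)=0$. Taylor expansion gives the limit law, and $-\partial_\theta\hat U(\hat\theta)\to A$.

Finally, Lemma 2 and the calculation in (5) give $E\|\hat\Psi_i-\Psi_i\|^2\le CJ/(nh)$ and $E\|\Psi_i\|^2\le CJ$. Hence $(nJ)^{-1}\sum_i|\hat\Psi_i(\hat\theta)-\Psi_i(\theta_0)|^2\to0$ in probability, which proves the last claim. ∎

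### A.4 Proof of Theorem 3

Integrate over subject $i'$ in (2). By the Lipschitz condition on the densities, $\|E\hat U-U_0\|_0\le Ch$, where
$$U_0(\theta)=\int E\left[Q(t)\frac{g\{W(t)^T\theta_0\}-g\{W(t)^T\theta\}}{g'\{\alpha+X(t)^T\beta\}}\right]\lambda(t)\mu(t)dt.$$
In part (b), the denominator is omitted.

Put $v=\theta_0-\theta$. The fraction equals $\kappa(t)W(t)^Tv$ with $c\le\kappa(t)\le C$. The scalar weight in $Q(t)$ is independent of $W$ and has mean between $c$ and $C$. Replacing the vector in $Q(t)$ by $W(t)$ changes $Q(t)$ by at most $C2^{-j_0s/2}$ in mean. Thus
$$v^TU_0(\theta)\ge(c-C2^{-j_0s/2})|v|^2,$$
with constants free of $j_0$. This proves (3) for a sufficiently large fixed $j_0$.

Each derivative of (2) is a second-order U-statistic. Its kernel has second moment $O(1/h)$, and its conditional mean given either subject has bounded second moment. Its variance is therefore $O\{n^{-1}+(n^2h)^{-1}\}$. Lemma 1 completes the proof. ∎

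### A.5 Proof of Theorem 4

Now put $A_j=E\{K_j(T,S)F(T,S)\}$. In $D_j$, the term with three kernels and $\nabla F(T)$ has mean $A_j-A_{j-1}$. Integrating over $T$ shows that the mean of the term with $\nabla F(T')$ cancels that of the first part of $B_j$. The second part of $B_j$ contributes $-K_{j-1}(T,S')K_{j-1}(T,S)\nabla F(T)$, which has mean zero by antisymmetry. Thus $ED_j=A_j-A_{j-1}$, and
$$E\psi^{(4)}=E\{Q(T)Y_1\}-A_J.$$

Given $S_3$, the indicator in $Q$ is constant on every dyadic interval of level at least $j_0$. The proof of (4) therefore shows that $E\psi^{(4)}$ is within $Ch^s\le Cn^{-1/2}$ of
$$U_0(\theta)=\int E\big(Q(t)[g\{W(t)^T\theta_0\}-g\{W(t)^T\theta\}]\big)\lambda(t)dt.$$
This function satisfies (3) as in Section A.4.

The product of three kernels in $D_j$ is at most $C2^{3j}$ and vanishes outside an event of probability $C2^{-3j}$. On that event,
$$\|\nabla F(T)-\nabla F(T')\|\le C|X(T)-X(T')|\,|Z(S)-Z(S')|.$$
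Also $|B_j|\le C$, because $\lambda/\mu$ is Lipschitz. By (C4) and the Cauchy–Schwarz inequality,
$$E\|D_j\|^2\le C(2^{j(3-2s)}+2^{-js}).$$
The square roots are summable, so $E\|\psi^{(4)}\|^2\le C$.

After $B_j$ is split into its two parts, each of the three terms of $D_j$ has expected norm at most $C2^{-js/2}$. By Lemma 2, estimating the weights costs at most $Cn^{-1/2}\sum_{j\ge0}2^{j(1-s)/2}\le Cn^{-1/2}$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 5

For finite measures, write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ is a metric. Its square is bounded by the total variation norm, and is subadditive over sums, mixtures and products of probability measures. Also,
$$H^2(P^\circ+P',P^\circ+Q')\le\int(dP'-dQ')^2/dP^\circ.\tag{7}$$

Suppose two models have $k$th coefficients differing by $\Delta$ and one-subject data laws $P_0,P_1$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives
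$$\mathcal R_{n,k}\ge\tfrac14\Delta\{1-H^2(P_0,P_1)/2\}^{2n}.$$
It suffices to construct models with $H^2\le C/n$ and $\Delta$ of the required order.

We may take $p=q=1$, since other coordinates can be independent random signs, constant in time, with zero coefficients. Visit times are uniform. Responses are conditionally independent and take two values that strictly enclose all means used below. After an affine rescaling, we write these values as $0$ and $1$, so success probabilities lie in $[c,1-c]$.

Part (a) follows by taking $X,Z$ to be independent random signs, constant in time, and $\Delta=n^{-1/2}$. We prove (b) and (c) together.

**Step 1. The parameters.** Choose $\alpha_0$ and $b_0>0$ so that $(\log g')''\ne0$ on $[\alpha_0,\alpha_0+2b_0]$. Choose $h=2^{-J}$ so that $\varepsilon=h^s$ has the order of the claimed bound. Put $\Delta=c_*\varepsilon$ for a small constant $c_*$.

Let $\theta_0=(\alpha_0,b_0,b_0)^T$, and obtain $\theta_1$ by adding $\Delta$ to its $k$th coordinate. For $x,z\in[0,1]$ and $\iota=0,1$, write
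$$g_\iota(x,z)=g\{(1,x,z)\theta_\iota\},\qquad G_x(z)=g_0(x,z).$$
If $x\ne x'$, then $\log\{G_x'(z)/G_{x'}'(z)\}$ is strictly monotone in $z$. Consequently,
$$G_x\circ G_{x'}^{-1}\ \text{is strictly convex or strictly concave.}\tag{8}$$
This is the only consequence of nonseparability that we use.

**Step 2. A common background process.** Let $\Lambda=(\delta_0+\mathrm{Leb})/2$ on $[0,1)$ and $\phi(x)=\min\{1,(2-|x|)_+\}$. For each $2\le j\le J$, take an independent Poisson process on $\mathbb R$ of intensity $2^{j(1-s)}$. Give each point $\tau$ an independent mark $m\sim\Lambda\otimes\Lambda$. With $V_*$ independent and uniform on $[0,1)^2$, set
$$V(t)=V_*+\sum_j\sum_{(\tau,m)}m\,\phi\{2^j(t-\tau)\}.$$
For part (c), keep only level $j=2$. The covariates will depend on $V$ only modulo one, and $V(t)$ is uniform modulo one.

The increments have mean zero. The Poisson variance formula gives
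$$E|V(t)-V(u)|^2\le C\sum_j2^{-js}\min(1,4^j|t-u|^2)\le C|t-u|^s,\tag{9}$$
because either $s<2$ or there is only one level. When $s<1$, we also have
$$E|V(t)-V(u)|\le C\sum_j2^{-js}\min(1,2^j|t-u|)\le C|t-u|^s.\tag{10}$$

**Step 3. Reduction to single visits and pairs.** The models in Steps 4 and 5 will have three properties, conditionally on the visit times and the background:

- Groups of visits separated by more than $3h$ give independent data.
- The law of a group depends on $V$ only on the intervals $[t-h,t]$ preceding its visits.
- The laws of all the data under the two hypotheses differ by $O(\varepsilon)$ in total variation.

Call two visits *close* if they are within $3h$. Suppose $t,u$ form the only close pair, taking $t$ to be a response visit if the pair has one. Let $d$ be the distance from $t$ to the remaining visits, with $d=1$ if there are none.

If $d\ge64h$, choose $j$ with $d/8<2^{-j}\le d/4$. Condition on the whole background except the level-$j$ points within $2^{-j-1}$ of $t$. These hidden points add a constant vector $m$ to $V$ on $[t-4h,t+4h]$. They do not affect the other visits, because their supports lie within $5d/8$ of $t$.

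The number of hidden points is Poisson with mean $2^{-js}$, so it equals one with probability at least $cd^s$. Modulo one, the law $\Lambda_d$ of $m$ is a mixture of the four products of $\delta_0$ and $\mathrm{Leb}$. Hence
$$cd^s\,\Lambda\otimes\Lambda\le\Lambda_d\le4\,\Lambda\otimes\Lambda.\tag{11}$$

We will prove two bounds.

**(I)** For a single visit, the conditional $H^2$ has expectation at most $C\varepsilon^3\,1\{s\ge1\}$.

**(II)** For the pair, with $m$ integrated out, the conditional $H^2$ is at most $C\varepsilon^2d^{-s}B(t,u)$. Here $B\ge1$ is nonrandom and $\int_{|u-t|\le3h}B(t,u)du\le Ch$.

The remaining configurations have at least two close pairs, or one close pair with $d<64h$. They have probability $O(h^2)$, and there we use the total variation bound. Integrating over the times gives
$$H^2(P_0,P_1)\le C\Big[\varepsilon^31\{s\ge1\}+h\varepsilon^2\int_h^1x^{-s}dx+h^2\varepsilon\Big].$$
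The right side has order $h^{1+2s}$, $h^3\log(1/h)$ or $h^{2+s}$ according as $s<1$, $s=1$ or $s>1$. Each is $O(1/n)$ when $h^s\asymp r_n(s)$, which proves (b).

If $M=L=1$, the integral is replaced by one and the last term is absent. The bound is then $Ch^{1+2s}$, which proves (c). It remains to construct the models and verify (I) and (II).

**Step 4. The construction for $s<1$.** Partition $\mathbb R$ into cells of length $h$ with an independent uniform offset, regarded as part of the background. For a cell with left endpoint $\tau$, put
$$w=(\lfloor2v_1\rfloor,\lfloor3v_2\rfloor/2),\qquad v=V(\tau)\bmod1.$$
The pair $(X,Z)$ is constant on the cell. Its value is drawn, independently over cells, from a law $\nu_w^\iota$ on $\{0,1\}\times\{0,\frac12,1\}$:
$$\nu_w^0=(1-\varepsilon)\delta_w+\varepsilon\,\mathrm{Unif},\qquad\nu_w^1(x,z)=\nu_w^0(x,z)+(-1)^xa_w(z).$$
Choose $a_w$ to solve
$$\sum_za_w(z)=0,\qquad\sum_z\nu_w^1(x,z)g_1(x,z)=\sum_z\nu_w^0(x,z)g_0(x,z)\quad(x=0,1).$$
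The coefficient matrix has rows $1$, $g_1(0,\cdot)$ and $-g_1(1,\cdot)$. By (8), it is nonsingular at $\Delta=0$. Thus $|a_w|\le C\Delta\le\varepsilon/6$ for small $c_*$, and $\nu_w^1$ is a probability law.

By (10) and the uniformity of $V_*$, we have $P\{W(t)\ne W(u)\}\le C(\varepsilon+|t-u|^s)$ when $|t-u|\ge h$. When $|t-u|<h$, the probability is at most $C\varepsilon|t-u|/h$. This proves (C3). Condition (C2) holds because $(X,Z)=w$ with probability $1-O(\varepsilon)$, and $w$ is uniform on the six states.

The equations for $a_w$ make the laws of $Z$ and of $(X,Y)$ identical under the two hypotheses. This proves (I). A close pair also has identical laws unless both visits lie in one cell and at least one is a response visit. In that case its data take finitely many values. By (11), each has probability at least $cd^s$ under hypothesis $0$, and the probabilities differ by $O(\varepsilon)$. This proves (II) with $B=1$.

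**Step 5. The construction for $s\ge1$.** Let $\chi(v)=2\operatorname{dist}(v,\mathbb Z)$. The covariates equal
$$x(t)=\chi\{V_1(t)\},\qquad z(t)=\chi\{V_2(t)\},$$
except during rare continuous excursions.

Take an independent Poisson process of intensity $\varepsilon/h$, and delete every point that has another point within distance $h$. Each remaining point $\tau$ starts an excursion on $[\tau,\tau+h)$. A given time $t$ is in an excursion with probability $\varepsilon'=\varepsilon e^{-2\varepsilon}$, and its phase $r=(t-\tau)/h$ is then uniform. Define on $\mathbb R$
$$\varphi_1(r)=\{\min(1,3r,3-3r)\}_+^{3/4},\qquad\varphi_2(r)=(1-|6r-3|)_+^{3/4}.$$
Both have square integrable derivatives, and $\varphi_1=1$ wherever $\varphi_2>0$. Let $\varphi_l^*=1/\varphi_l$ where $\varphi_l>0$, and $\varphi_l^*=1$ elsewhere. These functions are locally integrable.

Each excursion has marks $\xi,\zeta\in[0,1]$, $e\in\{0,1\}$ and $\ell\in\{0,1,2\}$. During the excursion, put $x'=\chi\{V_1(t)+\xi\}$, $a=\ell\varphi_2(r)/2$, and
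$$X(t)=\chi\{V_1(t)+e\xi\varphi_1(r)\},\qquad Z(t)=Z_\ell=G_{x'}^{-1}\big[(1-a)G_{x'}\{z(t)\}+aG_{x'}(\zeta)\big].$$
If $e=1$ and $\varphi_2(r)>0$, then $X(t)=x'$. If $\varphi_2(r)=0$, then $Z_\ell$ does not depend on $\ell$. Therefore
$$g_0\{X(t),Z(t)\}\ \text{is affine in }\ell\text{ whenever }e=1.\tag{12}$$

Given $V$, marks are independent over excursions, and $\xi,\zeta$ are independent uniforms. Under hypothesis $\iota$,
$$P(e,\ell\mid V,\xi,\zeta)=\tfrac16\big[1+\iota(-1)^e\omega_\ell\,\kappa\{V(\tau),\xi,\zeta\}\big],\qquad(\omega_0,\omega_1,\omega_2)=(1,-2,1).\tag{13}$$
To define $\kappa$, evaluate the preceding formulas at $V(t)=v$ and set
$$D(v,r,\xi,\zeta)=\sum_\ell\omega_\ell G_{\chi(v_1)}(Z_\ell),\qquad\bar D=\int_0^1D\,dr,\qquad N(v)=\iint\bar D^2\,d\xi\,d\zeta.$$
Suppose $x'\ne\chi(v_1)$ and $\zeta\ne\chi(v_2)$, as holds for almost all $(\xi,\zeta)$. By (8), the second difference $D$ is nonzero and has one sign throughout $\{r:\varphi_2(r)>0\}$. Hence $N(v)>0$. Continuity and periodicity give $N\ge c$. Put
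$$\delta(v)=(g_1-g_0)\{\chi(v_1),\chi(v_2)\},\qquad\kappa(v,\xi,\zeta)=-\frac{6\,\delta(v)\bar D(v,\xi,\zeta)}{\varepsilon'N(v)}.$$
For small $c_*$ we have $|\kappa|\le1/4$, so (13) is a probability law. Moreover, $\kappa$ is Lipschitz in $v$, uniformly in $n,\xi,\zeta$.

The state at $t$ uses only excursion Poisson points in $[t-2h,t+h]$. Outside excursions the covariates agree under both hypotheses. The three properties in Step 3 follow.

The covariates are Lipschitz functions of $V,\varphi_1,\varphi_2$, uniformly in the marks, and equal $(x,z)$ when both $\varphi_l$ vanish. At most two excursions affect an increment. By (9),
$$E|W(t)-W(u)|^2\le C|t-u|^s+C\varepsilon\min(1,|t-u|^2/h^2)\le C|t-u|^s.$$
Condition (C2) holds as in Step 4, since $\{x(t),z(t)\}$ is uniform on $[0,1]^2$.

*Proof of (I).* Summing (13) over $e$ removes the perturbation. The whole process $Z$ thus has the same law given $V$ under both hypotheses.

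For a response visit at $t$, let $\mathcal E$ be the event that $t$ lies in an excursion with $e=1$. The joint law of $\mathcal E$ and $(r,\xi,\zeta)$ is the same under both hypotheses. On $\mathcal E$, these variables determine $X(t)$. By (12) and $\sum\omega_\ell=\sum\ell\omega_\ell=0$, the success probabilities given these variables differ by $O(\Delta)$. So $\mathcal E$ contributes $O(\varepsilon^3)$ to $H^2$.

On $\mathcal E^c$, we have $X(t)=x(t)$. Given $V$, the difference between the two probabilities of $\{Y=1\}\cap\mathcal E^c$ is
$$\delta\{V(t)\}+\frac{\varepsilon'}6\iiint\kappa\{V(t-rh),\xi,\zeta\}\,D\{V(t),r,\xi,\zeta\}\,dr\,d\xi\,d\zeta+O(\varepsilon^2).$$
If $V(t-rh)$ is replaced by $V(t)$, the first two terms cancel exactly. By (9), the mean square of the difference is at most $C(\varepsilon^2h^s+\varepsilon^4)\le C\varepsilon^3$. Both response values have mass at least $c$ on $\mathcal E^c$. This proves (I).

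*Proof of (II).* Two covariate visits have identical laws. For the other pairs, first replace $g_1$ by $g_0$ in the response probabilities, keeping (13). This costs $O(\varepsilon^2)$ in $H^2$. The event that the two visits lie in different excursions has probability at most $\varepsilon^2$, and also costs $O(\varepsilon^2)$.

Let $P^\circ$ be the part of the pair's law on which neither visit is in an excursion. It is now common to both hypotheses. Let $\rho$ be the law of the pair's observed covariates without excursions when $m\sim\Lambda\otimes\Lambda$, multiplied by counting measure on the responses. By (11),
$$P^\circ\ge cd^s\rho.\tag{14}$$
It remains to treat the event that exactly one excursion meets the pair.

Consider two response visits. Suppose $e=1$ and at most one visit has $\varphi_2>0$. By (12), the joint response law is affine in $\ell$, so these parts of the two laws coincide. Otherwise, either $e=0$ and the two values of $X$ are unchanged, or $e=1$ and both values of $V_1$ receive the same uniform shift $\xi$. By (11), these parts are at most $C\varepsilon\rho$ under either hypothesis. Now (7) and (14) give (II) with $B=1$.

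Finally, consider a response visit $t$ and a covariate visit $u$. Fix the excursion start $\tau$, and write $r_t=(t-\tau)/h$ and $r_u=(u-\tau)/h$. The mark law under hypothesis $1$ is at most twice that under hypothesis $0$, so it suffices to bound densities under hypothesis $0$. Given $m,e,\ell$:

- $X(t)$ either equals $x(t)$ or has density at most $\varphi_1^*(r_t)$, through $\xi$.
- $Z(u)$ either equals $z(u)$ or has density at most $C\varphi_2^*(r_u)$ given $\xi$, because then $\partial Z(u)/\partial\zeta\ge c\varphi_2(r_u)$.

Integrate over the marks and $m$, using (11). The resulting probability law $P_\tau$ satisfies $dP_\tau/d\rho\le C\varphi_1^*(r_t)\varphi_2^*(r_u)$. The same bound therefore holds for $\int(dP_\tau/d\rho)^2d\rho$.

The start $\tau$ has subprobability density at most $\varepsilon/h$ on a set of length at most $2h$. By the Cauchy–Schwarz inequality, the one-excursion part $P'$ of either law satisfies
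$$\int\Big(\frac{dP'}{d\rho}\Big)^2d\rho\le C\varepsilon^2B(t,u),\qquad B(t,u)=\frac1h\int_{|\tau-t|\le4h}\varphi_1^*(r_t)\varphi_2^*(r_u)\,d\tau.$$
Local integrability of $\varphi_1^*$ and $\varphi_2^*$ gives $\int_{|u-t|\le3h}B(t,u)du\le Ch$. Together with (7) and (14), this proves (II) and the theorem. ∎

## References

Angrist, J. D., Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *Journal of the American Statistical Association*, 87, 328–336.

Cao, H., Li, J., Fine, J. P. (2016). On last observation carried forward and asynchronous longitudinal regression analysis. *Electronic Journal of Statistics*, 10, 1155–1180.

Cao, H., Zeng, D., Fine, J. P. (2015). Regression analysis of sparse asynchronous longitudinal data. *Journal of the Royal Statistical Society: Series B*, 77, 755–776.

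Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica*, 78, 159–168.

Chang, X., Li, Y., Li, Y. (2023). Asynchronous and error-prone longitudinal data analysis via functional calibration. *Biometrics*, 79, 3374–3387.

Gail, M. H., Wieand, S., Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71, 431–444.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Liu, C., Sun, Z., Cao, H. (2023). Regression analysis of mixed sparse synchronous and asynchronous longitudinal covariates with varying-coefficient models. *Electronic Journal of Statistics*, 17, 3103–3142.

Mullahy, J. (1997). Instrumental-variable estimation of count data models: applications to models of cigarette smoking behavior. *Review of Economics and Statistics*, 79, 586–593.

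Powell, J. L., Stock, J. H., Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57, 1403–1430.

Rhee, C.-H., Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 1026–1043.

Sun, Z., Cao, H., Chen, L., Fine, J. P. (2023). Regression analysis of longitudinal data with mixed synchronous and asynchronous longitudinal covariates. arXiv:2305.17715.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
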